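# Optimal dithers for zeroth-order Nash equilibrium seeking with unknown sampling periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the dithers of asynchronous agents can be separated when their sampling periods are only known to lie in an interval $[1,R]$. First, we prove that the smallest worst-case averaging error accumulated over $n$ samples has exact order $n^{1/3}$. Slow chirps attain this order, whereas sinusoids cannot go below $n^{1/2}$. Second, we show that for $N$ agents the optimum is $\min\{(R^Nn)^{1/3},n^{1/2}\}$, up to a factor of order $N^2$. Third, we insert chirps into the asynchronous Nash equilibrium seeking algorithm of Krilašević and Grammatico and obtain practical convergence for all periods, with no commensurability or non-resonance condition. Lastly, for strongly monotone quadratic games and gain $\alpha$, we prove that the best worst-case accuracy of this algorithm has exact order $\alpha^{4/5}$.

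## 1 Introduction

An extremum seeking agent perturbs its decision with a dither and correlates its measured cost with the same dither. In a game, that cost also contains the dithers of the other agents, and averaging must remove them. With a common clock, distinct frequencies suffice. With private clocks, each agent sees the other dithers held and resampled at a rate that it may not know, and well separated frequencies can alias onto each other.

*Literature review:* Sinusoidal dithers are used for Nash equilibrium seeking in [2], [3]. Krilašević and Grammatico [1] allow each agent its own sampling period. They prove semi-global practical stability when the period ratios are rational and the frequencies satisfy a non-resonance condition that depends on the exact ratios [1, Assum. 9, 11, Thm. 4]. The accumulated averaging error is then bounded. However, agents who know the periods only up to a tolerance cannot verify this condition. In [4], random dithers and more general schedules are treated for quasidominant games, with guarantees in mean square. The authors of [5] show that correlation between dithers displaces the equilibrium that is learned.

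Several works design the probing signal for other purposes. Deterministic probing and filtering are used in [6] to improve on the rates of random probing. Slow sinusoids give robustness to unknown delays in [7], and chirps of growing frequency track moving optima in [8]. These works use a single clock.

Lower bounds on the correlation of sequence families go back to Welch [9], and versions with frequency shifts are given in [10]. Our lower bound starts from Plancherel's identity in the time offset. This device is classical for radar ambiguity functions [11] and in discrepancy theory [12], [13]. Our upper bounds use the standard derivative tests for exponential sums [14].

*Contribution:* To our knowledge, the best averaging rate under unknown sampling periods has not been studied. Our results are the following.

- We determine this rate over all dither sequences, together with its exponential dependence on the number of agents (Theorems 1 and 2). Unlike in [9], [10], the uncertainty is in the sampling rate of a held signal, and the optimum is below the square-root level of random sequences.
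- We prove a convergence bound for the algorithm of [1] that is uniform over all periods and offsets (Theorem 3). Unlike in [1], no arithmetic condition is needed. Unlike in [4], the bound is deterministic and strong monotonicity suffices, although our periods are constant.
- We prove that no dither improves the exponent $4/5$ in that bound, and that sinusoids cannot exceed $2/3$ (Theorem 4).

*Notation:* We write $e(s)=\exp(2\pi\mathrm i s)$ and $\{s\}=s-\lfloor s\rfloor$. The distance from $s$ to $\mathbb Z$ is $\langle s\rangle$, and $\operatorname{Var}$ denotes total variation. Collective vectors are bold. We fix $R>1$ and a smooth function $\chi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Positive constants $c,C$ may change from line to line. In Section 2 and Appendices A and B they depend only on $R$.

## 2 Discrete-time averaging with unknown sampling periods

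Consider $N\ge2$ agents. Agent $i$ ticks at the times
$$t^i_k=\tau_i+kT_i,\qquad k\in\mathbb Z,\quad T_i\in[1,R],\quad \tau_i\in\mathbb R .$$
We call $(T_i,\tau_i)_{i\le N}$ the *clocks*. Agent $i$ holds the dither value $d_i(k)$ on $(t^i_{k-1},t^i_k]$.

**Definition 1.** A *probing family* is a tuple $d=(d_1,\dots,d_N)$ of bounded real sequences on $\mathbb Z$ such that $\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kd_i(k)^2\ge\frac12$ for each $i$. It is *sinusoidal* if $d_i(k)=\sqrt2\cos2\pi(\nu_ik+\varphi_i)$ with $0<\nu_i<\frac12$. □

At time $t^i_k$, agent $j$ holds the value with index $\lceil (t^i_k-\tau_j)/T_j\rceil$. On any finite set of integers $k$, this index equals $\lfloor\rho k+\theta\rfloor$, with $\rho=T_i/T_j$ and a suitable $\theta$. Conversely, every $\rho\in[1/R,R]$ and $\theta\in\mathbb R$ arises in this way. Hence, for an affine cost, the error of the correlation estimate of the gradient is a linear combination of the sequences
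$$d_i(k),\qquad d_i(k)\,d_j(\lfloor\rho k+\theta\rfloor)\ \ (j\ne i),\qquad d_i(k)^2-1. \tag{1}$$

We measure these sequences by weighted sums. For $r\in\{1,2\}$ and an integer $n\ge2$, let $\mathcal W_r(n)$ be the set of smooth real functions $\psi$ that are supported in an interval of length $n$ and satisfy $\int|\psi^{(r)}|\le n^{1-r}$. Put
$$\|u\|_{r,n}=\sup_{\psi\in\mathcal W_r(n)}\Big|\sum_k\psi(k)u(k)\Big| .$$
Every such weight satisfies $\sup|\psi|\le\int|\psi'|\le1$, so $\|u\|_{2,n}\le\|u\|_{1,n}$. Decomposing $\psi$ into level sets shows that $2\|u\|_{1,n}$ is the supremum of $|\sum_{k\in I}u(k)|$ over sets $I$ of at most $n$ consecutive integers. For such $I$, summation by parts gives
$$\Big|\sum_{k\in I}v(k)u(k)\Big|\le2\big(\max_I|v|+\operatorname{Var}_Iv\big)\|u\|_{1,n}. \tag{2}$$

**Definition 2.** The *averaging error* $E_r(d,n)$ is the supremum of $\|u\|_{r,n}$ over the sequences $u$ in (1), for all $i\ne j$, $\rho\in[1/R,R]$ and $\theta\in\mathbb R$. □

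Thus $E_1(d,n)/n$ plays the role of the function $\sigma(n)$ in [1, Assum. 1], made uniform over the clocks. The case $r=2$ describes an error that passes through both a filter and an integrator, as in Section 3. Throughout, let
$$Y=(R^{rN}n)^{1/(2r+1)} .$$

**Theorem 1.** There is $n_0=n_0(R)$ such that, for $n\ge n_0$, $N\ge2$ and $r\in\{1,2\}$, every probing family satisfies
$$E_r(d,n)\ge c\min\{Y,\sqrt n\}, \tag{3}$$
and every sinusoidal family satisfies
$$E_r(d,n)\ge c\max\{n\max_i\nu_i,\ n^{1/(r+1)}\}. \tag{4}$$
Both bounds remain valid if the last sequence in (1) is omitted from Definition 2. □

**Proof.** See Appendix A. ∎

To attain (3), we sweep each frequency slowly through its own band. The *chirp* with parameters $(\nu_i,b_i)$ is
$$d_i(k)=\sqrt2\cos2\pi\phi_i(k),\qquad \phi_i'(s)=\nu_i+b_i\operatorname{dist}(s/n,2\mathbb Z), \tag{5}$$
where $\phi_i(0)$ is arbitrary. An oscillator and a counter modulo $2n$ generate this signal.

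**Theorem 2.** For $n\ge n_0(R)$, $N\ge2$ and $r\in\{1,2\}$, there is a probing family with
$$E_r(d,n)\le CN^2\min\{Y,\sqrt n\}.$$
If $Y\le\sqrt n$, one can take the chirps with
$$\nu_i=\frac{Y^2}{8Rn}\,Q^{1-i},\qquad b_i=\frac{\nu_i^2}{12R^2N\nu_1},\qquad Q=R\Big(1+\frac1N\Big). \tag{6}$$
□

**Proof.** See Appendix B. ∎

For fixed $N$, the optimal errors $E_1$ and $E_2$ therefore have exact orders $n^{1/3}$ and $n^{1/5}$. The advantage over $\sqrt n$ disappears once $N$ reaches a constant multiple of $\log n$.

The exponents have an informal explanation. Holding a signal of frequency $\nu$ creates spectral images of amplitude about $\nu$, and some period ratio always aliases one of them onto the dither of another agent. The resulting error is about $n\nu$ for sinusoids and about $\sqrt{n\nu}$ for chirps. Lowering $\nu$ reduces this error, but leaves an unaveraged oscillation of size $n(n\nu)^{-r}$. The exponents balance these two effects.

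## 3 Applications to zeroth-order Nash equilibrium seeking

### 3.1 Asynchronous algorithm with chirps

Agent $i$ chooses $x_i\in\mathbb R$ to minimize $J_i(\boldsymbol x)$. The pseudogradient is $F=(\partial_iJ_i)_{i\le N}$.

**Assumption 1.** The mapping $F$ is $\mu$-strongly monotone and $L$-Lipschitz. Each $J_i$ is twice differentiable, with $L_H$-Lipschitz Hessian. □

The unique Nash equilibrium $\boldsymbol x^*$ is the zero of $F$. For quadratic costs, $L_H=0$. At each tick $t^i_k>0$, agent $i$ applies
$$x_i^+=x_i-\alpha\beta\xi_i,\qquad \xi_i^+=\xi_i+\alpha(g_i-\xi_i),\qquad g_i=\tfrac1aJ_i(\boldsymbol x+a\boldsymbol d)\,d_i(k). \tag{7}$$
Here $\boldsymbol d$ collects the dither values currently held. The states are constant between ticks, and agents that tick together use the state before the tick. This is the algorithm of [1, Sec. 3.2.2], with general dithers in place of sinusoids. We use the chirps (5) with
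$$n=\lceil1/\alpha\rceil,\qquad \nu_i=(10R^4)^{-i}n^{-3/5},\qquad b_i=\nu_i/4 . \tag{8}$$
To generate its dither, an agent needs only its index, $\alpha$ and $R$.

**Theorem 3.** Let Assumption 1 hold, and fix $\beta\in(0,\mu/L^2)$ and $\varrho>0$. There are $c,C>0$, depending only on the game, $R$, $\beta$ and $\varrho$, with the following property. If $\alpha,a\in(0,1]$ and
$$\varepsilon:=\alpha^{4/5}a^{-2}+L_Ha^2\le c,$$
then, for all clocks, every solution of (7), (8) with $\|(\boldsymbol x(0)-\boldsymbol x^*,\boldsymbol\xi(0))\|\le\varrho$ satisfies
$$\|\boldsymbol x(t)-\boldsymbol x^*\|\le C\big(\exp(-c\alpha t)+\varepsilon\big),\qquad t\ge0 .$$
□

**Proof.** See Appendix D. ∎

Theorem 3 also covers vector decisions. An agent with several coordinates can be treated as several scalar agents with the same cost and clock, which leaves $F$ unchanged.

### 3.2 Optimality of the accuracy

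Fix an initial state. The *accuracy* of (7) is its uniform ultimate bound
$$\eta=\limsup_{t\to\infty}\ \sup_{\text{clocks}}\|\boldsymbol x(t)-\boldsymbol x^*\| .$$
Given a game, we form two variants by replacing $(J_1,J_2)$ with $(J_1+1,J_2+1)$ and with $(J_1+x_2,J_2+x_1)$. The three games have the same pseudogradient and the same Hessians. Let $\bar\eta$ be the largest of their three accuracies.

**Theorem 4.** Let Assumption 1 hold, and fix $a,\beta>0$ and $B\ge\sqrt2$. There are $c,\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$ and every probing family bounded by $B$,
$$\bar\eta\ge c\,\alpha^{4/5}.$$
For sinusoidal families, $\bar\eta\ge c\max\{\nu_1,\nu_2,\alpha^{2/3}\}$. □

**Proof.** See Appendix E. ∎

The dithers in Theorem 4 may depend on $\alpha$. The table summarizes the results for fixed $N$. Its last column refers to quadratic games with fixed $a\in(0,1]$ and $\beta\in(0,\mu/L^2)$.

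| Dithers | $E_1$ | $E_2$ | $\bar\eta$ |
|---|---|---|---|
| Sinusoids with fixed frequencies | $\ge cn$ | $\ge cn$ | $\ge c$ |
| Sinusoids tuned to $n$ or $\alpha$ | $\ge cn^{1/2}$ | $\ge cn^{1/3}$ | $\ge c\alpha^{2/3}$ |
| Best possible, attained by chirps | $\Theta(n^{1/3})$ | $\Theta(n^{1/5})$ | $\Theta(\alpha^{4/5})$ |

## 4 Illustrative example

Take a scalar two-agent version of the connectivity game in [1], [3]:
$$J_i(\boldsymbol x)=(x_i-s_i)^2+\kappa(x_1-x_2)^2,\qquad \kappa>0,\quad s_1\ne s_2 .$$
Let $d_1(k)=\sqrt2\cos(\pi k/2)$ and $d_2(k)=\sqrt2\cos(2\pi k/3)$. These dithers are uncorrelated when the periods are equal.

Now let $P\equiv4\pmod{12}$ be a positive integer, and take $\rho=1-1/P$ and $\theta=1-1/(2P)$. Then $\lfloor\rho k+\theta\rfloor=k$ for $0\le k<P$, and $d_1(k)d_2(\lfloor\rho k+\theta\rfloor)$ has period $P$. In the sum over one period, complete blocks of twelve terms cancel, and the remaining four terms add up to $3$. With the state frozen at the equilibrium, the mean of $g_1$ is therefore
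$$\frac3P\,\partial_2J_1(\boldsymbol x^*)+O(a)=\frac{6\kappa(s_2-s_1)}{(1+2\kappa)P}+O(a).$$
The first term does not depend on $\alpha$, $\beta$ or $a$. These ratios are excluded by the non-resonance condition of [1], but they accumulate at $1$. For instance, $P=100$ is a mismatch of one percent.

With the chirps (8), Theorem 3 applies with $\mu=2$, $L=2+4\kappa$ and $L_H=0$. For fixed $a$, it gives accuracy $O(\alpha^{4/5})$ for every ratio in $[1/R,R]$.

## 5 Conclusion

Any uncertainty in the sampling periods imposes a polynomial averaging error, and slow chirps achieve its smallest possible order. They remove the arithmetic conditions from asynchronous Nash equilibrium seeking and give the best accuracy exponent for the algorithm (7). Our lower bounds concern preset dithers and correlation estimates, rather than all payoff-based algorithms. The factor $N^2$ between Theorems 1 and 2 remains open, and we have not treated time-varying periods or measurement noise.

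## A Proof of Theorem 1

*Outline.* Small sums of $d_i$ exclude very low frequencies, and aliasing excludes high frequencies. The frequencies in between must leave room for $N$ separate bands.

Let $E$ be the maximum of $1$ and the averaging error computed from the first two sequences in (1). Since $\min\{Y,\sqrt n\}\ge n^{1/5}$ and $n_0$ may be taken large, it suffices to prove (3) for $E$. We may assume $E\le\sqrt n$. Put $\Delta=E^2/n$.

***A spectral inequality.*** Define
$$f_i(k)=\chi(k/n)d_i(k),\qquad P_i=\sum_kf_i(k)^2,\qquad P_i'=\sum_{k=0}^nd_i(k)^2 .$$
Shifting any $d_i$ by an integer does not change $E$. Let $m\ge1/2$ be the limit superior in Definition 1. Along a subsequence, the averages of $P_i$ and $n+P_i'$ over shifts tend to limits that are at least $m(n/2-1)$ and at most $m(3n+1)$, respectively. For $n>16$ we may therefore shift each $d_i$ so that $7P_i\ge n+P_i'$.

For $i\ne j$, let $A(\rho,\theta)=\sum_kf_i(k)f_j(\lfloor\rho k+\theta\rfloor)$. Each index $\lfloor\rho k+\theta\rfloor$ occurs at most $R+1$ times. By Cauchy–Schwarz, replacing $\chi(\lfloor\rho k+\theta\rfloor/n)$ with $\chi((\rho k+\theta)/n)$ changes $A$ by at most $C\sqrt{P_iP_j'}/n$. The resulting weight $\chi(s/n)\chi((\rho s+\theta)/n)$ belongs to $C\,\mathcal W_r(n)$. Hence
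$$|A(\rho,\theta)|\le CE+C\sqrt{P_iP_j}/n\le CE\sqrt{P_iP_j}/n .$$
Moreover, $A(\rho,\cdot)$ is supported in an interval of length at most $(1+R)n$.

Let $p_i(\omega)=P_i^{-1}|\sum_kf_i(k)e(-k\omega)|^2$. This function is even and $1$-periodic, with integral $1$ over a period. Plancherel's identity in $\theta$ gives
$$\int_{\mathbb R}p_i(\rho\omega)\,p_j(\omega)\,\frac{\sin^2\pi\omega}{\pi^2\omega^2}\,d\omega=\frac1{P_iP_j}\int_{\mathbb R}|A(\rho,\theta)|^2d\theta\le C\Delta . \tag{A.1}$$
Put $M_i(\lambda)=\int_{-\lambda}^\lambda p_i$ for $\lambda\le1/2$, and $M_i(\lambda)=1$ for $\lambda>1/2$.

***Low frequencies.*** For $4\le h\le n$, let $K(k)=\chi(k/h)/\sum_l\chi(l/h)$. The denominator is at least $h/4$. The weight $s\mapsto\chi((k-s)/h)\chi(s/n)$ belongs to $C(n/h)^{r-1}\mathcal W_r(n)$. Therefore $|K*f_i|\le CEn^{r-1}h^{-r}$, and this convolution has at most $2n+1$ nonzero terms.

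The Fourier transform of $K$ has real part at least $1/2$ for $|\omega|\le1/(6h)$. By Parseval's identity,
$$M_i\big(1/(6h)\big)\le C(En^{r-1}h^{-r})^2 .$$
Choose $h=C_0(En^{r-1})^{1/r}$ with $C_0\ge4$ large. Since $E\le\sqrt n$, we have $h\le n$ for $n\ge n_0$. We obtain, for all $i$,
$$M_i(\lambda_0)\le\tfrac14,\qquad \lambda_0=\frac{(En^{r-1})^{-1/r}}{6C_0}. \tag{A.2}$$

***High frequencies.*** Fix an integer $q\ge1$ with $(q+\frac12)/(q-\frac12)\le R$. For $0<\lambda\le1/2$, integrate (A.1) over
$$\rho\in\Big[\frac{q-\lambda}{q+\lambda},\frac{q+\lambda}{q-\lambda}\Big]\subset[1/R,R],$$
an interval of length at most $C\lambda$. Keep only the frequencies with $\lambda/2<|\omega-q|\le\lambda$. For each of them, $\sin^2\pi\omega\ge\lambda^2$. Also, $\rho\omega$ covers $[q-\lambda,q+\lambda]$, so $\int p_i(\rho\omega)\,d\rho\ge M_i(\lambda)/(q+1)$. It follows that
$$M_i(\lambda)\big(M_j(\lambda)-M_j(\lambda/2)\big)\le C_1\Delta/\lambda,\qquad i\ne j. \tag{A.3}$$
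After doubling $C_1$, this holds for all $\lambda>0$. Indeed, the case $\lambda=1/2$ covers $1/2<\lambda<1$, and the left side vanishes for $\lambda\ge1$.

Let $\lambda_*$ be the smallest value at which one of the functions $M_i$, say $M_1$, reaches $1/2$. For $j\ne1$ and $\lambda\ge\lambda_*$, summing (A.3) at $2\lambda,4\lambda,\dots$ gives
$$1-M_j(\lambda)\le2C_1\Delta/\lambda .$$
Since $M_j(\lambda_*)\le1/2$, this implies $\lambda_*\le\lambda_1:=4C_1\Delta$. Taking $\lambda=\lambda_1$ then gives $M_j(\lambda_1)\ge1/2$, and the same holds for $M_1$. Together with (A.2),
$$M_i(\lambda_1)-M_i(\lambda_0)\ge\tfrac14\qquad\text{for all }i. \tag{A.4}$$

***Counting bands.*** If $\lambda_1>1/2$, then $E\ge c\sqrt n$. If $\lambda_1/\lambda_0>R^{N-1}$, then $E\ge cY$, because $\lambda_1/\lambda_0=C(E^{2r+1}/n)^{1/r}$.

Otherwise, the $N-1$ bands $B_s=(\lambda_1R^{-s-1},\lambda_1R^{-s}]$, $0\le s\le N-2$, lie in $(0,1/2]$ and cover $(\lambda_0,\lambda_1]$. By (A.4), each agent has a band with
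$$\int_{B_s}p_i\ge\tfrac18(1-R^{-1/2})R^{-s/2}.$$
Two agents $i\ne j$ have the same band. Integrate (A.1) over $\rho\in[1/R,R]$ and keep only $\omega\in B_s$. For each such $\omega$, the product $\rho\omega$ covers $B_s$. Thus
$$C\Delta\ge\frac{R^s}{\lambda_1}\int_{B_s}p_i\int_{B_s}p_j\ge\frac c\Delta ,$$
so $E\ge c\sqrt n$. This proves (3).

***Sinusoids.*** Now let $E$ be the error computed from the first two sequences in (1), without the maximum with $1$. Fix $j$ and $i\ne j$. Put $\omega=q+\nu_j$ and $\rho=(q+\nu_i)/(q+\nu_j)\in[1/R,R]$. Integrating over unit intervals gives
$$\lim_{S\to\infty}\frac1{2S}\int_{-S}^Sd_j(\lfloor\rho k+\theta\rfloor)e(-\omega\theta)\,d\theta=\zeta\,e(\nu_ik),\qquad|\zeta|=\frac{\sin\pi\nu_j}{\sqrt2\,\pi\omega}\ge c\nu_j ,$$
where $\zeta$ does not depend on $k$. Choose a translate $\psi\in\mathcal W_r(n)$ of $c\chi(\cdot/n)$ with $\sum\psi d_i^2\ge cn$. Then
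$$E\ge|\zeta|\Big|\sum_k\psi(k)d_i(k)e(\nu_ik)\Big|\ge\frac{|\zeta|}{\sqrt2}\sum_k\psi(k)d_i(k)^2\ge cn\nu_j .$$

This holds for every $j$, and proves (4) if some $\nu_j>1/16$. Otherwise, let $h=\min\{n,1/(4\nu_j)\}\ge4$. We have $d_j\ge1$ on an interval of length $h$ centered at a crest of the sinusoid. A nonnegative bump of width $h$ and height $c(h/n)^{r-1}$ on this interval gives $E\ge cn(h/n)^r$. Hence
$$E\ge c\max\big\{n\nu_j,\ n\min\{1,(n\nu_j)^{-r}\}\big\}\ge cn^{1/(r+1)} .$$
∎

## B Proof of Theorem 2

The main tool is the following estimate. Its second part holds for every real $\rho$, with no Diophantine condition.

**Lemma 1.** Let $n\ge2$ and $0<w\le1/4$. Let $\Phi\in C^1(\mathbb R)$ be real and piecewise quadratic, with at most $K$ breakpoints in each interval of length $n$. Suppose that
$$w\le|\Phi'|\le2w,\qquad 0<\gamma\le|\Phi''|\le Kw/n ,$$
the second condition being imposed between breakpoints. Then, for $r\in\{1,2\}$ and all real $\rho,\theta$,
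$$\|e(\Phi(k))\|_{r,n}\le Cn(nw)^{-r}, \tag{B.1}$$
$$\|\{\rho k+\theta\}e(\Phi(k))\|_{1,n}\le C\big[(1+w\log n)\gamma^{-1/2}+w^{-1}\log n\big], \tag{B.2}$$
where $C$ depends only on $K$. □

**Proof.** See Appendix C. ∎

***The case $Y\le\sqrt n$.*** The parameters (6) satisfy
$$\nu_1\le\frac1{8R},\qquad\sqrt{n\nu_1}\le Y,\qquad n(n\nu_N)^{-r}\le CY,\qquad\nu_1\log n\le CN. \tag{B.3}$$
The third bound follows from $Q^{N-1}\le3R^{N-1}$ and $(Y^2R^{-N})^r=n/Y$. For the fourth, put $u=n/Y^2\ge1$, and note that $\nu_1\le1/u$ and $n^{2r-1}=u^{2r+1}R^{2rN}$.

Applying (B.1) to $\phi_i$ and $2\phi_i$ bounds the first and last sequences in (1) by $CY$. In particular, averaging over translates of one weight shows that the limit superior in Definition 1 is $1+O(n^{-1/2})$. The chirps are thus a probing family for $n\ge n_0$.

The middle sequence in (1) is the real part of $\sum_\pm e\big(\phi_i(k)\pm\phi_j(\lfloor\rho k+\theta\rfloor)\big)$. To remove the floor, we use Euler's summation formula in the form
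$$h(\lfloor s\rfloor)=\int_0^1\big[h(s-y)+(\{s-y\}-\{s\})\,h'(s-y)\big]\,dy, \tag{B.4}$$
with $h=e(\pm\phi_j)$. The phases that appear are $\Phi(s)=\phi_i(s)\pm\phi_j(\rho s+\theta-y)$.

Let $l=\min\{i,j\}$ and $w=\frac23|\nu_i\pm\rho\nu_j|$. From (6),
$$|\nu_i\pm\rho\nu_j|\ge\nu_l(R^{-1}-Q^{-1})\ge\frac{\nu_l}{2RN},\qquad b_i+\rho b_j\le2Rb_l\le\frac{\nu_l}{6RN}\le\frac w2 .$$
Therefore $w\le|\Phi'|\le2w$ and $\nu_l/(3RN)\le w\le\frac43R\nu_1\le\frac16$. Between breakpoints, $n|\Phi''|$ is one of the numbers $|b_i\pm\rho^2b_j|$. Since $b_{i+1}=Q^{-2}b_i$,
$$\frac{b_l}{2R^2N}\le b_l(R^{-2}-Q^{-2})\le n|\Phi''|\le2R^2b_l\le Rw .$$
Lemma 1 thus applies with $K=R+3$ and $\gamma=b_l/(2R^2Nn)$. For this value, $\nu_j\gamma^{-1/2}\le CN\sqrt{n\nu_1}$.

The derivative $h'$ in (B.4) contains the factor $\phi_j'(\rho k+\theta-y)$, whose maximum and variation on a window are at most $C\nu_j$. By (2), (B.1) and (B.2), the norm of the middle sequence is at most
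$$CN^rn(n\nu_N)^{-r}+CN\sqrt{n\nu_1}\,(1+\nu_1\log n)+CN\log n .$$
By (B.3) and $\log n\le CY$, this is at most $CN^2Y$.

***The case $Y>\sqrt n$.*** Here $\log n\le CN$. Let each $d_i$ be the periodic extension of $n$ independent uniform signs, chosen independently for different agents. Then $d_i^2-1=0$.

By periodicity, it suffices to consider windows in $[0,2n)$ and $\theta\in[0,n)$. The $O(n^2)$ relevant lines $\rho k+\theta\in\mathbb Z$ cut the parameter rectangle into $O(n^4)$ cells, edges and vertices. The indices $\lfloor\rho k+\theta\rfloor$ are constant on each of these. Hence there are $O(N^2n^6)$ window sums to control.

Conditionally on the other dithers, each window sum for agent $i$ is a sum of at most $n$ independent signs. By Hoeffding's inequality and a union bound, some choice of signs satisfies
$$E_r(d,n)\le E_1(d,n)\le C\sqrt{n\log(nN)}\le C\sqrt{Nn}.$$
∎

## C Proof of Lemma 1

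We use three classical facts. In the first two, $f$ is a real quadratic polynomial, $I$ is an interval of length $|I|$, and the constants are absolute.

- *Kusmin–Landau* [14, Thm. 2.1]: if $\langle f'\rangle\ge\delta>0$ on $I$, then $|\sum_{k\in I}e(f(k))|\le C/\delta$.
- *Van der Corput* [14, Thm. 2.2]: if $|f''|=\lambda>0$, then $|\sum_{k\in I}e(f(k))|\le C(|I|\lambda^{1/2}+\lambda^{-1/2}+1)$.
- *A consequence of Pick's formula:* the points of $\mathbb Z^2$ in a bounded convex set of area $S$ are either collinear or at most $2S+2$ in number.

***Proof of (B.1).*** For $r=1$, apply Kusmin–Landau on each quadratic piece of a window.

For $r=2$, let $\psi\in\mathcal W_2(n)$, and put $\delta(s)=\Phi(s+1)-\Phi(s)$ and $g=1/(e(\delta)-1)$. Summation by parts gives
$$\sum_k\psi(k)e(\Phi(k))=-\sum_k\big[(\psi g)(k)-(\psi g)(k-1)\big]e(\Phi(k)).$$
The bracket is supported on at most $n+2$ consecutive integers, and its variation is at most $\int|(\psi g)''|$. By the case $r=1$, the sum has modulus at most $Cw^{-1}\int|(\psi g)''|$.

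We have $w\le|\delta|\le1/2$ and $|\delta'|\le Kw/n$. Also, $\delta''$ vanishes except within distance $1$ of a breakpoint, so $\int|\delta''|\le Cw/n$ over the support of $\psi$. On that support,
$$|g|\le C/w,\qquad|g'|\le C/(nw),\qquad\int|g''|\le C/(nw).$$
Hence $\int|(\psi g)''|\le C/(nw)$, which proves (B.1).

***Smoothing the sawtooth.*** For (B.2), it suffices to bound
$$S(\theta)=\sum_{k\in I}\{\rho k+\theta\}e(\Phi(k))$$
on an interval with $|I|\le n$ on which $\Phi$ is quadratic. Increasing $\gamma$ if necessary, assume $|\Phi''|=\gamma$ on $I$. Then $\gamma|I|\le w\le1$. Put $\Gamma=1+\gamma^{-1/2}$. Van der Corput's estimate gives
$$\Big|\sum_{k\in\mathcal P}e(\Phi(k)+\omega k)\Big|\le C\Gamma \tag{C.1}$$
for every real $\omega$ and every arithmetic progression $\mathcal P$ of integers in $I$. Indeed, a common difference $p$ divides the length by $p$ and multiplies the second derivative by $p^2$.

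For $0\le y\le1/(4n)$,
$$S(\theta+y)-S(\theta)=y\sum_{k\in I}e(\Phi(k))-\sum_{k\in\mathcal P_y}e(\Phi(k)),$$
where $\mathcal P_y$ consists of the integers $k\in I$ such that $\rho k+\theta<l\le\rho k+\theta+y$ for some integer $l$. These pairs $(k,l)$ are the lattice points of a convex set of area at most $1/4$. They are therefore collinear, and $\mathcal P_y$ is an arithmetic progression, possibly empty.

By (C.1), $S(\theta)$ differs by at most $C\Gamma$ from the average of $S(\theta+y)$ over $y\in[0,1/(4n)]$. For $m\ne0$, the $m$-th Fourier coefficient of the averaged sawtooth has modulus at most $v(|m|)$, where $v(x)=\min\{1/x,4n/x^2\}$. Consequently,
$$|S(\theta)|\le C\Gamma+\sum_{m\ne0}v(|m|)\Big|\sum_{k\in I}e(\Phi(k)+m\rho k)\Big|. \tag{C.2}$$

***Counting resonant harmonics.*** Let $\mathcal M=\{m\ge1:\ w/2\le\langle m\rho\rangle\le3w\}$. If $|m|\notin\mathcal M$, then $\langle\Phi'+m\rho\rangle\ge w/2$. By Kusmin–Landau, these terms contribute at most $Cw^{-1}\log n$ to (C.2).

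Suppose $\mathcal M$ is nonempty. Let $m_0=\min\mathcal M$, and let $Z(x)$ be the number of its elements up to $x$. We claim that
$$Z(x)\le6m_0+12wx,\qquad x\ge m_0. \tag{C.3}$$
Consider the lattice points $(m,l)$ with $0\le m\le x$ and $|m\rho-l|\le3w$. This region has area $6wx$. If the points are not collinear, there are at most $12wx+2$ of them.

If they are collinear, they are multiples $p(m_1,l_1)$ of one primitive vector with $m_1\ge1$, because the origin is among them. Every element of $\mathcal M$ up to $x$ then corresponds to a multiplier $p$ with
$$w/2\le p\,|m_1\rho-l_1|\le3w .$$
Any two such multipliers have ratio at most $6$, and the multiplier of $m_0$ is at most $m_0$. Thus $Z(x)\le6m_0$, which proves (C.3).

Partial summation now yields
$$\sum_{m\in\mathcal M}v(m)=\int_{m_0}^\infty Z(x)|v'(x)|\,dx\le6+12w\big(\log(4n)+2\big).$$
By (C.1), the remaining terms of (C.2) contribute at most $C(1+w\log n)\Gamma$. Since $1+w\log n\le Cw^{-1}\log n$, this proves (B.2). ∎

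## D Proof of Theorem 3

*Outline.* The bounds for $r=1$ bring the full state within $O(\sqrt\varepsilon)$ of the equilibrium. We then linearize and use the bounds for $r=2$ on the decisions. Constants may depend on the game, $R$, $\beta$ and $\varrho$, but not on $\alpha$, $a$ or the clocks.

For an agent $i$, let $\tilde d_j(k)$ be the value held by agent $j$ at time $t^i_k$, so that $\tilde d_i=d_i$. Let $\mathcal U_i$ be the list of the sequences $d_i$, $d_i\tilde d_j-\delta_{ij}$ and $d_i\tilde d_j\tilde d_l$, for all $j,l$. Here $\delta_{ij}$ is the Kronecker symbol.

**Lemma 2.** For the chirps (8), every $u\in\mathcal U_i$ satisfies $\|u\|_{1,n}\le Cn^{3/5}$ and $\|u\|_{2,n}\le Cn^{1/5}$. □

**Proof.** On a window, write $\tilde d_j(k)=d_j(\lfloor s_j\rfloor)$ with $s_j=\rho_jk+\theta_j$ and $\rho_j\in[1/R,R]$. Each $u$ is a fixed linear combination of terms $e(\sum_jq_j\phi_j(\lfloor s_j\rfloor))$, where $q\ne0$ is an integer vector with $\sum_j|q_j|\le3$. Indeed, $q=0$ arises only in $d_i^2$, where it is cancelled by $\delta_{ii}$.

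Put $\Phi(s)=\sum_jq_j\phi_j(\rho_js+\theta_j)$. By Taylor's formula, each term equals
$$e(\Phi(k))\Big(1-2\pi\mathrm i\sum_jq_j\phi_j'(s_j)\{s_j\}\Big)+O(n^{-6/5}). \tag{D.1}$$

Let $l$ be the least index with $q_l\ne0$, and let $A=|q_l|\rho_l\nu_l$. The $l$-th summand of $\Phi'$ has modulus in $[A,5A/4]$. The moduli of the others total at most $\nu_l/(4R^3)\le A/4$. Likewise, the $l$-th summand of $\Phi''$ has modulus at least $b_l/(R^2n)$, and the others total at most $b_l/(5R^2n)$.

Hence Lemma 1 applies with $K$ depending only on $R$, with $w=3A/4\le1/4$ of order $n^{-3/5}$, and with $\gamma\ge cn^{-8/5}$. By (B.1), the leading term of (D.1) has norm at most $Cn^{1-2r/5}$. By (2) and (B.2), the sawtooth terms contribute at most
$$Cn^{-3/5}(n^{4/5}+n^{3/5}\log n)\le Cn^{1/5}.$$
The remainder contributes $O(n^{-1/5})$. ∎

***The averaged system.*** Let $\boldsymbol y=\boldsymbol x-\boldsymbol x^*$ and $z=(\boldsymbol y,\boldsymbol\xi)$. Define the system $\dot z=f(z)$ by
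$$\dot y_i=-\beta\xi_i/T_i,\qquad\dot\xi_i=\big(F_i(\boldsymbol x)-\xi_i\big)/T_i .$$
The norm given by $|z|_*^2=\sum_iT_i\big[(y_i-\beta\xi_i)^2+\beta^2\xi_i^2\big]$ is equivalent to the Euclidean norm, uniformly in the clocks. Along this system,
$$\begin{aligned}\tfrac12\tfrac d{ds}|z|_*^2&=-\beta\,\boldsymbol y^\top F+2\beta^2\boldsymbol\xi^\top F-\beta^2\|\boldsymbol\xi\|^2\\&\le-\beta\mu\|\boldsymbol y\|^2+2\beta^2L\|\boldsymbol y\|\|\boldsymbol\xi\|-\beta^2\|\boldsymbol\xi\|^2\le-c|z|_*^2,\end{aligned} \tag{D.2}$$
because $\beta L^2<\mu$. The Jacobian of $F$ at $\boldsymbol x^*$ is also $\mu$-strongly monotone and $L$-Lipschitz. The same calculation therefore gives $\|\exp(s\mathcal A)\|\le C\exp(-cs)$ for $s\ge0$, where $\mathcal A=f'(0)$.

***Practical stability.*** Take the solution $z(t)$ of (7) to be right-continuous. Choose $\varrho_*$, independent of the clocks, with $|z(0)|_*\le\varrho_*$. We first work up to and including the first tick, if any, at which $|z|_*>\varrho_*+1$.

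Taylor's formula gives, at the $k$-th tick of agent $i$,
$$g_i=F_i(\boldsymbol x)+\sum_{u\in\mathcal U_i}c_u(\boldsymbol x)u(k)+O(L_Ha^2).$$
The coefficients $c_u$ are $J_i/a$, $\partial_jJ_i$ and $\frac a2\partial_j\partial_lJ_i$. On the ball under consideration, they are bounded and Lipschitz with constant $C/a$.

In an interval $(t_0,t]$ of length at most $1/\alpha$, each agent ticks at most $n$ times. Thus $\operatorname{Var}\boldsymbol x\le C\sup\|\boldsymbol\xi\|$ and $\operatorname{Var}z\le C/a$ there. For any function $v$ of bounded variation, the sum of its left limits at the ticks of agent $i$ differs from $T_i^{-1}\int v$ by at most $\operatorname{Var}v+2\sup|v|$. It follows that
$$z(t)-z(t_0)=\alpha\int_{t_0}^tf(z(s))\,ds+\alpha\sum_i\mathsf e_i\sum_{t_0<t^i_k\le t}\ \sum_{u\in\mathcal U_i}c_u(\boldsymbol x)u(k)+O(\varepsilon). \tag{D.3}$$
Here $\mathsf e_i$ is the unit vector of the coordinate $\xi_i$, and $\boldsymbol x$ is evaluated just before the tick. We used $\alpha/a+L_Ha^2\le\varepsilon$.

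By (2) and Lemma 2, the second term on the right of (D.3) is $O(\alpha n^{3/5}/a)=O(\sqrt\varepsilon)$. Grönwall's inequality shows that $z$ stays within $C\sqrt\varepsilon$ of the solution of $\dot z=\alpha f(z)$ started at $z(t_0)$. By (D.2),
$$|z(t)|_*\le\exp(-c\alpha(t-t_0))\,|z(t_0)|_*+C\sqrt\varepsilon .$$
Iterating over intervals of length $1/\alpha$ gives
$$|z(t)|_*\le\varrho_*\exp(-c\alpha t)+C\sqrt\varepsilon . \tag{D.4}$$
For small $\varepsilon$ this excludes an exit from the ball. Hence (D.3) and (D.4) hold for all times.

***Accuracy of the decisions.*** Let $\zeta=\exp(-c\alpha t_0)+\sqrt\varepsilon$. By (D.4), both $\|z\|$ and $\operatorname{Var}\boldsymbol x$ are at most $C\zeta$ on the interval in (D.3). Replacing $f(z)$ by $\mathcal Az$ there costs $O(\zeta^2)$. By (2) and Lemma 2, replacing $c_u(\boldsymbol x)$ by $c_u(\boldsymbol x^*)$ costs $O(\zeta\sqrt\varepsilon)=O(\zeta^2)$.

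With $v_i=\sum_{u\in\mathcal U_i}c_u(\boldsymbol x^*)u$, we can therefore write
$$z(t)=z(0)+\alpha\int_0^t\mathcal Az(s)\,ds+\alpha\sum_i\mathsf e_i\sum_{0<t^i_k\le t}v_i(k)+G(t),$$
where $\|G(t)-G(t_0)\|\le C(\exp(-c\alpha t_0)+\varepsilon)$ whenever $0\le t-t_0\le1/\alpha$. Variation of constants yields
$$z(t)=\exp(\alpha t\mathcal A)z(0)+\int_{(0,t]}\exp(\alpha(t-s)\mathcal A)\,dG(s)+\alpha\sum_i\sum_{0<t^i_k\le t}\exp(\alpha(t-t^i_k)\mathcal A)\,\mathsf e_i\,v_i(k).$$
Integrate by parts on consecutive intervals of length $1/\alpha$. After decreasing $c$, this bounds the first two terms by $C(\exp(-c\alpha t)+\varepsilon)$.

It remains to bound the $\boldsymbol y$-components of the last term. Let $h(s)$ be the entry of $\exp(s\mathcal A)$ in row $y_j$ and column $\xi_i$ for $s\ge0$, and let $h(s)=0$ for $s<0$. This entry is off the diagonal, so $h(0)=0$. Thus $h$ is continuous, $h'$ has bounded variation, and $|h|+|h'|+|h''|\le C\exp(-cs)$ for $s>0$.

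Use a smooth partition of unity to cut the weight $s\mapsto h(\alpha(t-\tau_i-sT_i))$ into pieces supported in intervals of length $n/2$. Number the pieces $p=0,1,\dots$ backwards from time $t$. Since $\alpha T_i$ is of order $1/n$, the derivative of the $p$-th piece has variation at most $C\exp(-cp)/n$. By mollification, that piece is a uniform limit of elements of $C\exp(-cp)\,\mathcal W_2(n)$. Lemma 2 gives
$$\alpha\Big|\sum_{k\in\mathbb Z}h(\alpha(t-t^i_k))\,v_i(k)\Big|\le C\alpha\|v_i\|_{2,n}\le C\alpha^{4/5}/a\le C\varepsilon .$$
Finally, we subtract the terms with $t^i_k\le0$. By (2), their total is at most
$$C\alpha\|v_i\|_{1,n}\exp(-c\alpha t)\le C\exp(-c\alpha t).$$
∎

## E Proof of Theorem 4

Let $n=\lceil1/\alpha\rceil$. Constants may depend on the game, $R$, $a$, $\beta$ and $B$. We may assume $\bar\eta<1$. Fix $\eta'\in(\bar\eta,1)$. There is a time $t_1$ after which $\|\boldsymbol x(t)-\boldsymbol x^*\|\le\eta'$ in all three games and for all clocks.

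Let $\{i,j\}=\{1,2\}$, and fix $\rho\in[1/R,R]$, $\theta\in\mathbb R$ and $\psi\in\mathcal W_2(n)$. Choose clocks for which agent $j$ holds $d_j(\lfloor\rho k+\theta\rfloor)$ at $t^i_k$, for every integer $k$ in the support of $\psi$. Adding one constant to all offsets, we may assume that these ticks occur after $t_1$.

In any of the three games, let $y(k)$ be the value of $x_i-x_i^*$ just before the $k$-th tick. Write $Dy(k)=y(k+1)-y(k)$. Eliminating $\xi_i$ from (7) gives
$$g_i(k)=-\frac{Dy(k)}{\alpha\beta}-\frac{D^2y(k)}{\alpha^2\beta}.$$
Summation by parts then gives
$$\Big|\sum_k\psi(k)g_i(k)\Big|\le\eta'\Big(\frac{\int|\psi'|}{\alpha\beta}+\frac{\int|\psi''|}{\alpha^2\beta}\Big)\le\frac{2n\eta'}\beta .$$
The costs are Lipschitz on bounded sets, and $\sum_k|\psi(k)|\le n$. Replacing $\boldsymbol x$ by $\boldsymbol x^*$ in $g_i$, we obtain in each game
$$\Big|\sum_k\psi(k)\,\tfrac1aJ_i(\boldsymbol x^*+a\boldsymbol d)\,d_i(k)\Big|\le Cn\eta' .$$

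Subtract the sum for the original game from the sums for its two variants. The differences are the $\psi$-weighted sums of
$$\tfrac1ad_i(k)\qquad\text{and}\qquad\tfrac1ax_j^*d_i(k)+d_i(k)\,d_j(\lfloor\rho k+\theta\rfloor).$$
Since $\psi$, $\rho$ and $\theta$ were arbitrary, the first two sequences in (1), formed from the pair $(d_1,d_2)$, satisfy $\|u\|_{2,n}\le Cn\eta'$.

For small $\alpha$, Theorem 1 applies with $N=r=2$. It gives $Cn\eta'\ge cn^{1/5}$ for every probing family, and $Cn\eta'\ge c\max\{n\nu_1,n\nu_2,n^{1/3}\}$ for sinusoidal families. Letting $\eta'\downarrow\bar\eta$ proves both claims. ∎
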